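# Whitened Residual Energy When the Coupling of an SDE Changes Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals of a stochastic differential equation (SDE) can be centred at the zero-noise path and whitened with a covariance that follows the noise through the drift. In linear Gaussian models, their energy gives an optimal test for an increase in noise scale. We ask what happens when the coupling between the coordinates depends on the state and changes sign. We treat planar models with constant noise in one coordinate, smooth bounded coefficients and uniformly simple zeros of the coupling. Paths are generated exactly or with a fixed number of Euler substeps, at least two, and are scored at $K$ times in a fixed window. As $K$ grows, the mean whitened energy has a random limit, even under the correct model. The limit is a Poisson sum directed by local time on the zero set. The Monte Carlo energy test is therefore inconsistent against every fixed change in noise scale. We then add to the small residual variance a ridge with fixed profile and size $o(K^{-3})$. The local power of the linear test is recovered exactly when this ridge asymptotically matches an explicit curvature term of order $K^{-4}$ on the visited part of the zero set.

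## 1 Introduction

A fitted SDE can be criticised by ranking a residual score from a held-out path among scores from simulated paths. Zheng (2026) forms such residuals by subtracting the zero-noise prediction and whitening with the tangent covariance of the solver. In the linear family $dX=\sigma\,dW$, $dY=\kappa X\,dt$, whitening is optimal for changes in noise scale, but becomes unstable when a fitted coupling $\kappa$ approaches a true value of zero. In a nonlinear model, the coupling is a function of the state. A path can then reach zero coupling while every parameter is known exactly.

The model
$$dX_t=dW_t,\qquad dY_t=\tfrac12X_t^2\,dt,\qquad X_0=0,\tag{1}$$
illustrates the problem. Observe it at spacing $1/K$, use two Euler substeps per interval, and average the squared whitened residual coordinates over $K$ intervals. The Gaussian approximation predicts the limit one. We show that the limit in law is
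$$1+\tfrac{\pi}{4}\,\mathsf C^2,\qquad \mathsf C\text{ standard Cauchy}.$$
With exact transitions, $\pi/4$ becomes $3\pi/4$. Refining the solver thus enlarges the excess.

Section 2 specifies a class of planar models with additive noise and simple zeros of the coupling. Section 3 gives the limit of the energy in this class. A bounded number of observations fall within distance of order $1/K$ of the zero set, and each contributes energy of order $K$. The same section gives an expansion for scores whose small variance is increased by a ridge.

Section 4 turns to the Monte Carlo test. It remains valid, but without a ridge it is inconsistent against every fixed change in noise scale. A ridge that is too small leaves a positive multiple of local time in the score, and one that is too large leaves a negative multiple. Local time varies between paths, so ranking against reference paths removes neither effect. The two effects cancel at one explicit ridge, which restores the local power of the linear model.

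Gaussian contrasts for hypoelliptic diffusions have been developed under nondegeneracy conditions on the coupling (Ditlevsen and Samson, 2019; Gloter and Yoshida, 2020; Iguchi et al., 2024). Gloter and Yoshida show that using the smooth coordinate improves volatility estimation. In the plane, their condition [A2](iv) requires all negative moments of the coupling, which excludes the simple zeros studied here. Pigato (2022) and Földes and Herzog (2024) describe short-time behaviour from a given state. Our question concerns the accumulated effect of the states that a path samples.

The closest probabilistic results concern sums of negative powers of an integrated process. Pötscher (2013) determines their order of magnitude. Sakarya and de Jong (2022) obtain limit laws governed by the values closest to zero. In example (1), the excess energy is a marked version of their inverse-square sum. Here we derive such sums from whitening, for nonlinear diffusions and their Euler schemes, and identify how the solver and the ridge alter them. Our occupation estimates adapt the local-time approximations of Jacod (1998). Adding curvature terms to a predicted covariance goes back to second-order filtering (Athans et al., 1968). We show that, within a family of ridges, one such term is both necessary and sufficient for recovering the linear model's power. Proofs are in the Supplementary Material.

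## 2 Reference laws and residual scores

We first specify the paths and the score, then the quantities that enter the limits.

### 2.1 The implementation

The fitted model for $U=(X,Y)$, with fixed initial state $u_0$ and $\sigma>0$, is
$$dX_t=b(U_t)\,dt+\sigma\,dW_t,\qquad dY_t=f(U_t)\,dt.\tag{2}$$
The *coupling* is $\kappa=f_x$, and $\Gamma=\{\kappa=0\}$ is its zero set. Its rate of change along the zero-noise flow is $\dot\kappa=b\kappa_x+f\kappa_y$.

**Assumption A.** The functions $b,f$ are smooth and bounded, with bounded derivatives, and $\inf(|f_x|+|f_{xx}|)>0$.

This assumption is in force unless stated otherwise; Proposition 2 relaxes the global bounds. It holds for $f=\cos x$ with constant $b$. It implies Hörmander's condition everywhere. It also forces $\kappa$ to change sign on each horizontal line: boundedness of $f$ makes $|\kappa|$ small somewhere, and $\kappa$ then passes monotonically through zero.

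Put $H=1/K$. Fix the number $L\in\{2,3,\ldots,\infty\}$ of Euler substeps per observation interval, where $L=\infty$ denotes the exact solution. Reference paths follow (2). The target uses the same solver and initial state, with
$$\sigma\ \text{replaced by}\ \theta_K\sigma,\qquad f\ \text{replaced by}\ f+H\phi_K.\tag{3}$$
Here $\theta_K\to\theta>0$. The functions $\phi_K$ are bounded in $C^1$ and converge uniformly to $\phi$. The factor $\theta_K$ represents a departure in noise scale, and $H\phi_K$ represents a small error in the fitted drift. Results for (3) cover reference paths by taking $\theta_K=1$ and $\phi_K=0$.

### 2.2 Centres, scales and ridges

Write $u_k$ for the state at time $kH$. The residual $(R_{x,k},R_{y,k})$ is $u_{k+1}$ minus the zero-noise endpoint of (2) started at $u_k$. Let $\Sigma(u)$ be the one-interval covariance of the solver linearised along the zero-noise path from $u$. This is the tangent covariance of Zheng (2026). For $L=\infty$, it is the extended Kalman prediction covariance. Put
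$$q=\Sigma_{11},\qquad \beta=\Sigma_{12}/q,\qquad v=\Sigma_{22}-\beta^2q.$$
With a ridge function $\ell\ge0$, the energy score is
$$S_\ell=\frac1{2K}\sum_{k=1}^K\left\{\frac{R_{x,k}^2}{q(u_k)}+\frac{\{R_{y,k}-\beta(u_k)R_{x,k}\}^2}{v(u_k)+\ell(u_k)}\right\}.\tag{4}$$
Full whitening is $\ell=0$. The initial interval is not scored, so $u_0$ may lie on $\Gamma$. A ratio with zero denominator is set to zero.

We use the constants
$$a_L=\frac{L-1}{2L},\quad c_L=\frac{L^2-1}{12L^2},\quad \rho_L^2=\frac{L^2-4}{60L^2},\quad \mu_L=\frac{(L-1)(7L^2-7L+4)}{12L^3},$$
interpreted as limits when $L=\infty$. Away from $\Gamma$, we have $v\sim\sigma^2c_LH^3\kappa^2$. We therefore write ridges in units of coupling:
$$\ell(u)=\sigma^2c_LH^3\,\tau^2g(u)^2.\tag{5}$$
The size $\tau=\tau_K\ge0$ is deterministic. The profile $g\ge0$ is fixed, bounded and continuous, with $\inf(|\kappa|+g)>0$.

### 2.3 Time spent near zero coupling

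From now on, $U$ denotes the exact solution of (2) with noise scale $\theta\sigma$, driven by the same Brownian motion as the scored path. Let $l$ be the semimartingale local time of $\kappa(U)$ at zero, and put
$$d\Lambda_t=\frac{dl_t}{\theta^2\sigma^2f_{xx}(U_t)^2}.$$
Thus $\Lambda_t$ is the density at zero of the time spent by $\kappa(U)$ at each level up to time $t$. We say that an identity holds *on the visited part of* $\Gamma$ if, almost surely, it holds at $U_t$ for $d\Lambda$-almost every $t\le1$.

For $s\ge0$, put $\underline s=\lfloor Ls\rfloor/L$, with $\underline s=s$ when $L=\infty$. For a standard Brownian motion $B$, define
$$Q=\int_0^1B(\underline s)^2\,ds,\qquad m(u,Q)=\frac{\tfrac12\theta^2\sigma^2f_{xx}(u)\,Q+\phi(u)}{\sigma\sqrt{c_L}}.$$
Then $\mathbb EQ=a_L$ and $\mathbb EQ^2=\mu_L$. Put $\bar m(u)^2=\mathbb E\,m(u,Q)^2$. The versions with $\theta_K,\phi_K$ are denoted by $m_K,\bar m_K$.

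## 3 How a sign change affects the energy

### 3.1 The residual and its scale over one interval

Near $\Gamma$, the residual and its tangent scale have different orders of magnitude.

**Proposition 1 (One observation interval).** *Start an interval at $u$. Let $B$ be its Brownian input, rescaled to $[0,1]$, and put $B^*=1+\sup|B|$. There are independent standard normal variables $N,N'$, linear in $B$, such that*
$$\frac{R_x^2}{q}=\theta_K^2N^2+O(HB^{*2}),\tag{6}$$
$$\frac{R_y-\beta R_x}{\sigma\sqrt{c_L}H^{3/2}}=\theta_K\kappa N'+\sqrt H\,m_K(u,Q)+O(HB^{*3}),\tag{7}$$
$$\frac{\sqrt v}{\sigma\sqrt{c_L}H^{3/2}}=\left\{(\kappa+\tfrac12H\dot\kappa)^2+\rho_L^2H^2\dot\kappa^2\right\}^{1/2}+O(H|\kappa|+H^2).\tag{8}$$
*Functions are evaluated at $u$. The implied constants are deterministic and independent of $u$ and of large $K$.*

When $\kappa$ is of order $H$, expression (7) is of order $\sqrt H$, whereas (8) is $O(H)$. Their squared ratio is then of order at least $K$. The expected number of such intervals is of order one.

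### 3.2 Whitening and small ridges

**Theorem 1 (Limit of the whitened energy).** *Suppose $\tau/H\to\tau_0\in[0,\infty)$; this includes full whitening. Conditional on $U$, let $(t_i,w_i,Q_i)$ be a Poisson process on $[0,1]\times\mathbb R\times[0,\infty)$ with intensity $d\Lambda_t\,dw\,\mathbb P(Q\in\cdot)$. Then*
$$S_\ell\Rightarrow\theta^2+J,\qquad J=\frac12\sum_i\frac{m(U_{t_i},Q_i)^2}{w_i^2+\rho_L^2\dot\kappa(U_{t_i})^2+\tau_0^2g(U_{t_i})^2}.\tag{9}$$
*The variable $J$ is almost surely finite, and $\mathbb P(J>x)>0$ for every $x$.*

The excess does not require a singular tangent covariance. Take $L\ge3$, $b=1$ and $f=\cos x$. By (8), $\Sigma(u)$ is positive definite at every state for small $H$, yet (9) still applies.

In general, the conditional mean of the excess is
$$\mathbb E[J\mid U]=\frac\pi2\int_0^1\frac{\bar m^2}{(\rho_L^2\dot\kappa^2+\tau_0^2g^2)^{1/2}}(U_t)\,d\Lambda_t .$$
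It is large where the zero-noise flow crosses $\Gamma$ slowly. When the denominator vanishes, the conditional law is stable with index one half.

**Corollary 1 (A Lévy limit).** *Suppose also that $\tau_0=0$, and that either $L=2$ or $\dot\kappa=0$ on $\Gamma$. Put $m_1(u)=\mathbb E|m(u,Q)|$. Then*
$$J\overset d=\frac{\pi}{Z^2}\left\{\int_0^1m_1(U_t)\,d\Lambda_t\right\}^2,$$
*where $Z$ is standard normal and independent of $U$.*

### 3.3 Larger ridges

When $\tau$ is much larger than $H$, no single interval dominates. Local time still enters the score.

**Theorem 2 (Expansion with a ridge).** *Suppose $\tau\to0$ and $H/\tau\to0$, and put $r_K=\tau+H/\tau$. Then*
$$S_\ell=\theta_K^2+\theta^2\sqrt H\,Z_K+\frac\pi2\int_0^1\left\{\frac H\tau\,\frac{\bar m^2}{g}-\tau\,\theta^2g\right\}(U_t)\,d\Lambda_t+o_p(r_K).\tag{10}$$
*Here $(Z_K,W)\Rightarrow(Z,W)$, with $Z$ standard normal and independent of $W$.*

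The first term in braces is the curvature energy that the ridge leaves in the score. The second is the Gaussian energy that it removes. For reference paths, $\bar m$ equals
$$g_*=\tfrac12\sigma|f_{xx}|\sqrt{\mu_L/c_L}.$$
The terms cancel for $\tau=\sqrt H$ and $g=g_*$, which gives
$$\ell_*(u)=\tfrac14\mu_L\,\sigma^4H^4f_{xx}(u)^2.\tag{11}$$
This is the second moment of the quadratic term omitted by linearisation. For exact transitions, it is $7\sigma^4H^4f_{xx}^2/48$.

The limit formulas depend only on local properties of the coefficients.

**Proposition 2 (Unbounded coefficients).** *The convergence (9), Corollary 1 and the expansion (10) remain valid under the following conditions in place of the global bounds. The functions $b,f$ are smooth, $f_{xx}\ne0$ on $\Gamma$, and $U$ does not explode. The profile $g\ge0$ is continuous and positive on $\Gamma$, and the conditions on $\phi_K$ hold on each compact set. An undefined score is set to zero.*

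## 4 Sensitivity and calibration

### 4.1 Power of the Monte Carlo test

Fix the number $M$ of independent reference paths and a level $\alpha$ such that $k_\alpha=\lfloor\alpha(M+1)\rfloor$ lies in $\{1,\ldots,M\}$. The test rejects when fewer than $k_\alpha$ reference scores are at least as large as the target score. Exchangeability makes it valid under the fitted law (Dufour, 2006).

Write $P_K$ for its rejection probability when $\phi_K=0$. For independent standard normals $Z^{(0)},\ldots,Z^{(M)}$, let $\Pi(\delta)$ be the rejection probability with target score $Z^{(0)}+\delta$ and reference scores $Z^{(1)},\ldots,Z^{(M)}$.

In the linear family with nonzero coupling, the whitened score has law $\theta_K^2\chi^2_{2K}/(2K)$. Its limiting power under $\theta_K^2=1+\delta/\sqrt K$ is therefore $\Pi(\delta)$. Discarding the second residual gives only $\Pi(\delta/\sqrt2)$.

**Theorem 3 (Power and the choice of ridge).** *Under Assumption A, consider ridges (5) with $\tau\to0$.*

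*(a) If $\tau=O(H)$, then $\limsup P_K<1$ for every fixed $\theta_K=\theta>0$.*

*(b) Suppose $H/\tau\to0$. Then $P_K\to1$ if $(\theta_K-1)/r_K\to\infty$, and $\limsup P_K<1$ if $(\theta_K-1)/r_K\to0$.*

*(c) Under $\theta_K^2=1+\delta/\sqrt K$, we have $P_K\to\Pi(\delta)$ for every $\delta>0$ if and only if*
$$\tau/\sqrt H\to c\in(0,\infty)\quad\text{and}\quad cg=g_*\ \text{on the visited part of }\Gamma.$$
*If the first condition holds and the second fails, then $\lim P_K<\Pi(\delta)$ for every $\delta>0$.*

For $\tau=K^{-\gamma}$ with $0<\gamma<1$, the detection rate is thus $K^{-\min(\gamma,1-\gamma)}$. The parametric rate requires $\gamma=1/2$, and the full local power also requires the constant in (11). In case (a), the first residual alone would give a consistent test against $\theta>1$. Adding the whitened second residual destroys that consistency.

### 4.2 Score gaps caused by drift error

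Following Zheng (2026), the *score gap* is the largest absolute difference between the target and reference score CDFs.

**Corollary 2 (Calibration with the curvature ridge).** *Use $\ell_*$ and suppose $\theta_K=1+o(K^{-1/2})$. The score gap tends to zero if and only if*
$$\phi\,(\phi+\sigma^2a_Lf_{xx})=0\quad\text{on the visited part of }\Gamma.$$

In particular, drift errors of the form (3) leave no limiting gap if they are $o(1/K)$. Errors of order $1/K$ matter only through their values on $\Gamma$.

### 4.3 The Brownian example

Return to (1), with target noise scale $\theta$ and $\phi_K=0$. Proposition 2 applies, and $\dot\kappa=0$. Also $m_1=\theta^2a_L/(2\sqrt{c_L})$, and $\theta\Lambda_1$ has the law of the absolute value of a standard normal. Corollary 1 gives
$$S_0\Rightarrow\theta^2\left\{1+\frac{3\pi(L-1)}{4(L+1)}\,\mathsf C^2\right\}.\tag{12}$$

For $L=10$, the upper 5% point of the null limit is about 312. At this critical value, the limiting power is 6.2% for $\theta=1.25$ and 10.0% for $\theta=2$. With $\ell_*=\mu_LH^4/4$, the null limit of $\sqrt K(S_{\ell_*}-1)$ is standard normal, and both powers tend to one.

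## 5 Discussion

Whitening near zero coupling can fail without any fitting error. The set $\Gamma$ takes up no time along the path, but its local time determines the limit of the energy. Reference simulation reproduces the excess and so protects the level of the test. The cost appears as lost sensitivity.

The correction (11) needs one second derivative of the fitted drift and has no tuning constant. Within the family (5) with $\tau\to0$, every ridge that recovers the linear local power must agree with it asymptotically on the visited part of $\Gamma$.

These results concern mean energy in planar models with additive noise, observed increasingly often in a fixed window. They do not cover higher dimensions, multiple zeros or composite scores. Zheng (2026) also reports very large pilot residuals at histories where a local derivative vanishes. Those arise from a truncated infection rate, which lies outside our assumptions.

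# Supplementary Material

| Topic | Proofs |
|---|---|
| One interval (Proposition 1) | S1 |
| Occupation estimates and Poisson convergence | S2–S3 |
| Score limits (Theorems 1–2, Corollary 1, Proposition 2) | S4 |
| Power and calibration (Theorem 3, Corollary 2) | S5 |

Let $U^K$ be the continuously interpolated scored path, whose drift is frozen on each substep. The noise is additive, so Gronwall's inequality gives $\sup_{t\le2}|U^K_t-U_t|\to0$ almost surely. Put $\xi^K=\kappa(U^K)$, $\xi=\kappa(U)$ and $\kappa_k=\kappa(u_k)$.

Let $\mathcal F_k$ be generated by $W$ up to time $kH$. The variables $B_k^*,N_k,N_k',Q_k$ belong to the interval starting at $kH$ and are independent of $\mathcal F_k$. Fix $\eta>0$ such that $|f_{xx}|\ge\eta$ wherever $|\kappa|\le2\eta$, and put $\nu=\theta\sigma\max(|f_{xx}|,\eta)$. Write $\varphi_a$ for the $N(0,a)$ density. Throughout, $K$ is large, constants do not depend on $K$, and unmarked sums run over $1\le k\le K$.

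## S1 Expansion over one interval

*Proof of Proposition 1.* Rescale the interval to $s\in[0,1]$. Put
$$N=B(1),\qquad B^\circ(s)=B(s)-sN,\qquad N'=c_L^{-1/2}\int_0^1B^\circ(\underline s)\,ds.$$
The bridge $B^\circ$ is independent of $N$.

**Moments.** The variance of $\int_0^1(x+y\underline s)B^\circ(\underline s)\,ds$ equals that of $\int_0^1(x+y\underline s)\mathbf 1\{\underline s>t\}\,ds$ for $t$ uniform on $[0,1]$. Let $z+\frac12$ be the midpoint of the substep containing $t$, or $t$ itself if $L=\infty$. The last integral is a constant minus $(x+y/2)z+yz^2/2$. The variables $z,z^2$ are uncorrelated, with variances $c_L$ and $4c_L\rho_L^2$. Hence
$$\operatorname{Var}\int_0^1(x+y\underline s)B^\circ(\underline s)\,ds=c_L\{(x+y/2)^2+\rho_L^2y^2\}.\tag{S1}$$
In particular, $N'$ is standard normal. Also $\mathbb EQ=\int_0^1\underline s\,ds=a_L$, and
$$\operatorname{Var}Q=2\iint\min(\underline s,\underline t)^2\,ds\,dt=\frac{(L-1)(L^2-L+1)}{3L^3}.$$
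This gives $\mathbb EQ^2=\mu_L$.

**The tangent covariance.** The zero-noise path $\bar U$ satisfies $\kappa(\bar U(s))=\kappa+Hs\dot\kappa+O(H^2)$. By definition, $\Sigma$ is the covariance of $T(1)$, where
$$T_x(s)=\sigma\sqrt HB(s)+H\int_0^s(b_xT_x+b_yT_y)(\underline t)\,dt,\qquad T_y(s)=H\int_0^s(f_xT_x+f_yT_y)(\underline t)\,dt,$$
with derivatives evaluated along $\bar U$. Put $\bar\kappa=|\kappa|+H$. Gronwall's inequality gives $T_x=\sigma\sqrt HB+O(H^{3/2}B^*)$, and then $T_y=O(H^{3/2}\bar\kappa B^*)$. Substituting these bounds and $B(s)=B^\circ(s)+sN$ yields
$$T_y(1)-\beta_0T_x(1)=\sigma H^{3/2}\int_0^1(\kappa+H\dot\kappa\underline s)B^\circ(\underline s)\,ds+O(H^{5/2}\bar\kappa B^*),\tag{S2}$$
where $\beta_0=H\int_0^1(\kappa+H\dot\kappa\underline s)\underline s\,ds=H\kappa a_L+O(H^2)$.

The bridge is independent of $N$, so the covariance of (S2) with $T_x(1)$ is $O(H^3\bar\kappa)$. Since $q=\sigma^2H\{1+O(H)\}$, we obtain $\beta=\beta_0+O(H^2\bar\kappa)$. Thus (S2) also holds with $\beta$ in place of $\beta_0$. Taking $L^2$ norms and using (S1) proves (8).

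**The residual.** Let $\Delta(s)$ be the scored path minus $\bar U(s)$. Gronwall's inequality gives $|\Delta|\le C\sqrt HB^*$. The two equations then give
$$\Delta_x=\theta_K\sigma\sqrt HB+O(H^{3/2}B^*),\qquad \Delta_y=O(H^{3/2}B^*),$$
which proves (6). By Taylor's formula, the difference between the second drifts along the two paths is
$$\theta_K\sigma\kappa\sqrt HB+\tfrac12\theta_K^2\sigma^2f_{xx}HB^2+H\phi_K(u)+O(H^{3/2}B^{*3}).$$
To obtain $R_y$, evaluate this at $\underline s$, integrate over $s$ and multiply by $H$. Subtracting $\beta R_x=\theta_K\sigma\kappa a_LH^{3/2}N+O(H^{5/2}B^*)$ proves (7). ∎

## S2 Occupation of the zero set

### S2.1 Transition densities of the coupling

**Lemma S1.** *Fix $\lambda_0\ge1$. Starting from $u$ at an observation time, the value of $\xi^K$ after time $\lambda H$, $1\le\lambda\le\lambda_0$, has a density $p_\lambda(u,z)$ on $|z|\le\eta$. There is a sequence $\varepsilon_K\to0$ such that, for all such $u,z,\lambda$,*
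$$\left|\sqrt H\,p_\lambda(u,z)-\varphi_{\lambda\nu(u)^2}(w)\right|\le\varepsilon_Ke^{-|w|},\qquad w=\frac{z-\kappa(u)}{\sqrt H}.$$

*Proof.* Write the rescaled input on $[0,\lambda]$ as a bridge plus $sn/\lambda$, where $n\sim N(0,\lambda)$. Condition on the bridge. The endpoint $V(n)$ is a $C^1$ function of $n$. Boundedness of the drift, and Gronwall's inequality for the derivative, give
$$V(n)=u+(\theta_K\sigma\sqrt Hn,0)+O(H),\qquad V'(n)=(\theta_K\sigma\sqrt H,0)+O(H^{3/2}),$$
uniformly in $n$ and the bridge. Put $G=\kappa\circ V$. Then
$$G'(n)=\sqrt H\{\theta_K\sigma f_{xx}(V(n))+O(H)\}.$$
Thus $|G'|\le C\sqrt H$ everywhere, and $|G'|\ge c\sqrt H$ where $|G|\le2\eta$.

For $|z|\le\eta$, the conditional density is $\sum_{G(n)=z}\varphi_\lambda(n)/|G'(n)|$. Between two roots lies a critical point of $G$, at which $|G|>2\eta$. The roots are therefore at least $c/\sqrt H$ apart. Each satisfies $|w|\le C(1+|n|)$. It follows that $\sqrt H$ times the conditional density is at most $Ce^{-2|w|}$. The Gaussian density in the statement has the same bound.

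It remains to prove uniform convergence for $|w|\le A$, with $A$ fixed. In this range, $|\kappa(u)|\le2\eta$ for large $K$, so $\nu(u)=\theta\sigma|f_{xx}(u)|$. The expansion of $V$ gives a root $n=w/\{\theta\sigma f_{xx}(u)\}+o(1)$, at which $|G'|=\sqrt H\{\nu(u)+o(1)\}$. The other roots have a vanishing total contribution because of their separation. These estimates are uniform in the bridge, so we may average over it. ∎

### S2.2 Sums over observations

**Lemma S2.** *(a) If $F\ge0$ is measurable and vanishes outside $[-\eta,\eta]$, then $H\sum\mathbb EF(\kappa_k)\le C\int F$.*

*(b) Suppose $\tau\to0$ and $H/\tau\to0$. If $F(u,w)$ is continuous and $|F(u,w)|\le C/(1+w^2)$, then, in probability,*
$$\frac H\tau\sum F(u_k,\kappa_k/\tau)\longrightarrow\int_0^1\!\!\int_{\mathbb R}F(U_t,w)\,dw\,d\Lambda_t.$$

*Proof.* (a) The Itô process $\xi^K$ has bounded drift and diffusion coefficient $\theta_K\sigma f_{xx}(U^K)$. Tanaka's formula bounds its expected local times uniformly in the level. For $F\ge0$ supported in $[-2\eta,2\eta]$, the occupation formula therefore gives
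$$\mathbb E\int_0^2F(\xi^K_t)\,dt\le C\int F.\tag{S3}$$
The same bound holds for $\xi$. In particular, $\xi_t\ne0$ for almost every $t$.

For $|z|\le\eta$, put $e_z(x)=H^{-1/2}e^{-|x-z|/\sqrt H}$. This function is uniformly bounded outside $[-2\eta,2\eta]$. On interval $k$, we have $|\xi^K_t-\kappa_k|\le C\sqrt HB_k^*$, so $\mathbb E[e_z(\xi_t^K)\mid\mathcal F_k]\ge c\,e_z(\kappa_k)$. Hence (S3) gives
$$H\sum_{k=0}^K\mathbb E\,e_z(\kappa_k)\le C.\tag{S4}$$
Lemma S1 gives $p_1(u_{k-1},z)\le Ce_z(\kappa_{k-1})$. Integrating against $F$ proves (a).

(b) First let $F$ be a continuous, compactly supported probability density on $\mathbb R$. Put $F_\tau=\tau^{-1}F(\cdot/\tau)$ and $\Phi_\tau=|\cdot|*F_\tau$. By Itô's formula,
$$\int_0^tF_\tau(\xi^K)\,d\langle\xi^K\rangle=\Phi_\tau(\xi^K_t)-\Phi_\tau(\xi_0)-\int_0^t\Phi_\tau'(\xi^K)\,d\xi^K.$$
The coefficients of $\xi^K$ converge boundedly to those of $\xi$. Also $\Phi'_\tau(\xi^K_s)\to\operatorname{sgn}\xi_s$ boundedly whenever $\xi_s\ne0$. By Tanaka's formula, the right side tends to $l_t$ in probability. On the support of $F_\tau(\xi^K)$, we have $d\langle\xi^K\rangle=(\theta_K/\theta)^2\nu(U^K)^2dt$, and this density converges uniformly. Consequently,
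$$\int_0^tF_\tau(\xi^K_s)\,ds\longrightarrow\Lambda_t\quad\text{in probability}.\tag{S5}$$

To pass to the observation grid, set
$$\Delta_k=\int_{kH}^{(k+1)H}\{F_\tau(\kappa_k)-F_\tau(\xi^K_s)\}\,ds.$$
We have $|\Delta_k|\le CH/\tau$. By (a) and (S3), $\sum\mathbb E|\Delta_k|\le C$. Fix an integer $j\ge1$. The terms with $k<j$ are negligible. For $k\ge j$, the variables $\Delta_k-\mathbb E[\Delta_k\mid\mathcal F_{k-j}]$ are orthogonal when their indices differ by more than $j$. Their partial sums have second moment at most $CjH/\tau$, which tends to zero.

The remaining terms are
$$\mathbb E[\Delta_k\mid\mathcal F_{k-j}]=H\int_0^1\!\!\int F_\tau(z)(p_j-p_{j+s})(u_{k-j},z)\,dz\,ds.$$
For $0\le s\le1$, with $C$ independent of $j$,
$$|\varphi_{j\nu^2}(w)-\varphi_{(j+s)\nu^2}(w)|\le Cj^{-3/2}e^{-|w|/\sqrt j}.$$
Apply Lemma S1, using (a) for this Gaussian difference and (S4) for the error term. Since $z=O(\tau)$, the initial state and the states with $|\kappa|>\eta$ contribute $o(1)$. We obtain
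$$\sum_{k=j}^K\mathbb E\big|\mathbb E[\Delta_k\mid\mathcal F_{k-j}]\big|\le C/j+o(1).$$

Let $K\to\infty$ and then $j\to\infty$. By (S5), the measures $H\sum F_\tau(\kappa_k)\delta_{kH}$ converge weakly in probability to $d\Lambda$ on $[0,1]$. Since $U^K\to U$ uniformly, (b) follows for compactly supported continuous products $\psi(u)F(w)$. Linear combinations of products approximate a general $F$ uniformly on compact sets, and $\max_k|u_k|$ is tight. By (a), the terms with $|\kappa_k|>A\tau$ contribute at most $C(A^{-1}+\tau)$ in expectation. Letting $A\to\infty$ completes the proof. ∎

### S2.3 Local time is not deterministic

**Lemma S3.** *We have $\mathbb P(\Lambda_1>0)>0$. If $\psi$ is bounded and measurable on $\Gamma$, and $\int_0^1\psi(U_t)\,d\Lambda_t$ is almost surely constant, then $\psi=0$ on the visited part of $\Gamma$.*

*Proof.* The solution depends continuously on $W$ in the uniform norm. It therefore stays, with positive probability, near any smooth curve that has the same starting point and satisfies $\dot y=f$.

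Moving $x$ quickly produces a sign change of $\kappa$. Thus $T_0=\inf\{t:\xi_t=0\}\wedge1$ is below one with positive probability. Put $T_1=\inf\{t\ge T_0:|\xi_t|=\eta\}\wedge1$. Girsanov's theorem gives an equivalent measure under which $\xi$ has no drift while $|\xi|\le\eta$. Under this measure, Tanaka's formula gives
$$\widetilde{\mathbb E}(|\xi_{T_1}|-|\xi_{T_0}|)=\widetilde{\mathbb E}(l_{T_1}-l_{T_0}).$$
If $l_1=0$ almost surely, it follows that $\xi_{T_1}=\xi_{T_0}$ almost surely. This contradicts the Itô isometry, since $\xi$ accumulates positive quadratic variation between these times on $\{T_0<1\}$.

For the second assertion, take a smooth $\chi$ equal to one on $[-\eta,\eta]$ and supported in $(-2\eta,2\eta)$. Along the curves
$$\dot x=-\chi(\kappa)f\kappa_y/\kappa_x,\qquad \dot y=f,$$
the coupling is constant whenever $|\kappa|\le\eta$. From any state outside $\Gamma$, the diffusion therefore avoids $\Gamma$ for a unit of time with positive probability.

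Put $D_t=\int_0^t\psi(U_s)\,d\Lambda_s$ and suppose $D_1=c$ almost surely. For almost every $t$, we have $U_t\notin\Gamma$ almost surely. Given the past at such a time, $D_1=D_t$ has positive probability. Hence $D_t=c$ almost surely. By continuity, $D$ is identically equal to $D_0=0$. ∎

## S3 Poisson convergence of close observations

We use conditional probabilities to obtain a Poisson limit, as in Durrett and Resnick (1978). We give the argument because the limiting intensity is random and each mark is generated in the interval after its observation.

**Lemma S4.** *The point process with points $(u_k,\kappa_k/H,Q_k)$ converges in law, for the vague topology, to the process with points $(U_{t_i},w_i,Q_i)$ in Theorem 1.*

*Proof.* We prove convergence of Laplace functionals. Let $\psi\ge0$ be continuous with compact support, vanishing for $|w|>A$. Put
$$\zeta_k=1-e^{-\psi(u_k,\kappa_k/H,Q_k)},\qquad \bar\zeta_k=\mathbb E[\zeta_k\mid\mathcal F_{k-1}],\qquad I_k=\mathbf 1\{|\kappa_k|\le AH\}.$$
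Then $\zeta_k\le I_k$. Lemmas S1 and S2(a) give
$$\mathbb E[I_k\mid\mathcal F_{k-1}]\le C\sqrt H,\qquad \sum\mathbb EI_k\le C.\tag{S6}$$

**The conditional probabilities.** Put $\Psi(u,w)=\mathbb E\{1-e^{-\psi(u,w,Q)}\}$, so that $\bar\zeta_k=\mathbb E[\Psi(u_k,\kappa_k/H)\mid\mathcal F_{k-1}]$. Replacing the first argument by $u_{k-1}$ changes $\sum\bar\zeta_k$ by $o(1)$ in $L^1$. This follows from uniform continuity, (S6) and $\sum\mathbb P(|u_k-u_{k-1}|>H^{1/4})\to0$. By Lemma S1, the resulting summand is
$$\sqrt H\,\varphi_{\nu(u_{k-1})^2}\!\left(\frac{\kappa_{k-1}}{\sqrt H}\right)\int\Psi(u_{k-1},w)\,dw+o(\sqrt H)\,e^{-|\kappa_{k-1}|/\sqrt H}.$$
Lemma S2(b), with $\tau=\sqrt H$, and (S4) now give
$$\sum\bar\zeta_k\longrightarrow\Theta:=\int_0^1\!\!\int\Psi(U_t,w)\,dw\,d\Lambda_t\quad\text{in probability}.\tag{S7}$$

**The Laplace functional.** Fix $R>0$ and define
$$\chi_k=\mathbf 1\Big\{\sum_{j\le k}\bar\zeta_j\le R\Big\},\qquad \omega_k=\chi_k\frac{\bar\zeta_k-\zeta_k}{1-\bar\zeta_k},\qquad \mathcal E_k=\prod_{j\le k}(1+\omega_j)=\prod_{j\le k}\frac{1-\chi_j\zeta_j}{1-\chi_j\bar\zeta_j}.$$
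Empty products equal one, and $\omega_0=0$. We have $0\le\mathcal E_k\le e^{2R}$. The variable $\omega_k$ is $\mathcal F_{k+1}$-measurable and has conditional mean zero given $\mathcal F_{k-1}$. Its absolute value is at most $2(I_k+\bar\zeta_k)$, which is $\mathcal F_k$-measurable. Hence (S6) gives
$$\sum\mathbb E|\omega_k|\le C,\qquad \sum\mathbb E|\omega_{k-1}\omega_k|\le C\sqrt H.$$

Let $\Xi$ be a bounded Lipschitz function of finitely many values of $W$ on $[0,1]$, and put $\Xi_k=\mathbb E[\Xi\mid\mathcal F_k]$. Then $|\Xi_{k+1}-\Xi_k|\le C\sqrt HB_k^*$. Since $\Xi_{k-1}\mathcal E_{k-2}$ is $\mathcal F_{k-1}$-measurable,
$$\mathbb E[\Xi(\mathcal E_K-1)]=\sum\mathbb E[(\Xi_{k+1}\mathcal E_{k-1}-\Xi_{k-1}\mathcal E_{k-2})\,\omega_k].$$
The absolute value of this sum is at most
$$C\sum\mathbb E\left[|\omega_{k-1}\omega_k|+\sqrt H(B^*_{k-1}+B^*_k)|\omega_k|\right]=O(\sqrt H\log K).$$
The last bound follows by truncating each $B^*_k$ at $\log K$. Such variables $\Xi$ are dense in $L^1$ of the Brownian path, and $\mathcal E_K$ is bounded. Therefore $\mathbb E[e^{-\min(\Theta,R)}\mathcal E_K]\to\mathbb Ee^{-\min(\Theta,R)}$.

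By (S6) and (S7), $\prod(1-\chi_k\bar\zeta_k)\to e^{-\min(\Theta,R)}$ in probability. It follows that $\mathbb E\prod(1-\chi_k\zeta_k)\to\mathbb Ee^{-\min(\Theta,R)}$. Finally, $\mathbb P(\chi_K=0)\le C/R$. Letting $R\to\infty$ gives $\mathbb E\prod(1-\zeta_k)\to\mathbb Ee^{-\Theta}$, which is the required Laplace functional. ∎

## S4 Limits of the score

Let $E_k$ denote the second ratio in (4). By (6),
$$S_\ell=\theta_K^2+\theta_K^2\sqrt HZ_K+\frac H2\sum(E_k-\theta_K^2N_k'^2)+O_p(H),\tag{S8}$$
where $Z_K=\frac12\sqrt H\sum(N_k^2+N_k'^2-2)$. The summands of $Z_K$ are uncorrelated with the increments $N_k$ of $W$. The bivariate Donsker theorem gives $(Z_K,W)\Rightarrow(Z,W)$, with $Z$ standard normal and independent of $W$. Since $W$ does not vary with $K$, this convergence also holds jointly with any measurable function of $W$.

*Proof of Theorem 1.* Fix a large $A$. When $|\kappa_k|>AH$, equation (8) gives
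$$\frac{v+\ell}{\sigma^2c_LH^3}=\kappa_k^2\{1+O(H/|\kappa_k|)\}.$$
Together with (7), this yields
$$|E_k-\theta_K^2N_k'^2|\le CB_k^{*6}\left(\frac{\sqrt H}{|\kappa_k|}+\frac H{\kappa_k^2}\right).$$
By Lemma S2(a), these indices contribute at most $C(\sqrt H\log K+A^{-1})$ in expected absolute value to the sum in (S8). The constant does not depend on $A$.

The expected number of indices with $|\kappa_k|\le AH$ is bounded. Their terms $HN_k'^2$ are therefore negligible. Since $\sqrt H\max_kB_k^{*3}\to0$ in probability, (7) and (8) give, uniformly over these indices,
$$HE_k=\frac{\{m(u_k,Q_k)+o_p(1)\}^2}{\{\kappa_k/H+\dot\kappa(u_k)/2\}^2+\rho_L^2\dot\kappa(u_k)^2+\tau_0^2g(u_k)^2+o(1)}.$$
Their states and marks lie in a compact set with probability arbitrarily close to one. Almost surely, the limiting process in Lemma S4 has finitely many points with $|w_i|\le A$. None satisfies $|w_i|=A$ or $w_i=-\dot\kappa(U_{t_i})/2$. The continuous mapping theorem therefore applies to the sum over these indices.

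In the limit, the points with $|w_i|>A$ contribute at most $C\,\mathbb E\Lambda_1/A$ in expectation, and $\mathbb E\Lambda_1<\infty$ by Tanaka's formula. Let $A\to\infty$. The shift $w\mapsto w+\dot\kappa(U_t)/2$ preserves the conditional intensity. This proves (9) and the finiteness of $J$.

On $\Gamma$, we have $f_{xx}\ne0$, so $m(u,Q)$ is not almost surely zero. Given any path with $\Lambda_1>0$, the number of summands above some positive threshold is thus Poisson with positive mean. Lemma S3 shows that $J$ is unbounded. ∎

*Proof of Corollary 1.* The denominator in (9) is $w_i^2$. Since $\int_{\mathbb R}(1-e^{-x/w^2})\,dw=2\sqrt{\pi x}$,
$$\mathbb E[e^{-\lambda J}\mid U]=\exp\left\{-\sqrt{2\pi\lambda}\int_0^1m_1(U_t)\,d\Lambda_t\right\}.$$
For $c\ge0$, the Laplace transform of $c^2/Z^2$ is $e^{-c\sqrt{2\lambda}}$. ∎

*Proof of Theorem 2.* Put $g_k=g(u_k)$, $m_k'=m_K(u_k,Q_k)$ and $s_k^2=\kappa_k^2+\tau^2g_k^2$. The condition on $g$ makes $s_k^2$ comparable to $\kappa_k^2+\tau^2$. Lemma S2(a) gives
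$$H\sum\mathbb Es_k^{-1}\le C\log K,\qquad H\sum\mathbb Es_k^{-p}\le C\tau^{1-p}\quad(p=2,3,4).\tag{S9}$$

By (8), the normalised denominator of $E_k$ is $s_k^2\{1+O(H/s_k)\}$, and $H/s_k\to0$ uniformly. Hence (7) gives
$$E_k-\theta_K^2N_k'^2=\gamma_k+O\!\left\{B_k^{*6}\left(\frac H{s_k}+\frac{H^2}{s_k^3}\right)\right\},$$
where
$$\gamma_k=\frac{Hm_k'^2-\theta_K^2\tau^2g_k^2N_k'^2+2\theta_K\sqrt H\kappa_kN_k'm_k'}{s_k^2}.$$
By (S9), the remainders contribute $O_p(H\log K+H^2/\tau^2)$ to (S8). This is $o_p(r_K)$, because $r_K\ge2\sqrt H$ and $H/\tau\to0$.

Next, $\mathbb E[\gamma_k^2\mid\mathcal F_k]\le C\{(H^2+\tau^4)s_k^{-4}+Hs_k^{-2}\}$. The martingale sum $H\sum(\gamma_k-\mathbb E[\gamma_k\mid\mathcal F_k])$ therefore has variance at most
$$CH(H^2/\tau^3+\tau+H/\tau)=o(r_K^2).$$

The variable $N_k'$ is odd in the Brownian input, whereas $m_k'$ is even. The cross term thus has conditional mean zero, and
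$$H\sum\mathbb E[\gamma_k\mid\mathcal F_k]=\frac H\tau\cdot\frac H\tau\sum\frac{\bar m_K(u_k)^2}{(\kappa_k/\tau)^2+g_k^2}-\tau\theta_K^2\cdot\frac H\tau\sum\frac{g_k^2}{(\kappa_k/\tau)^2+g_k^2}.$$
In the denominators, replace $g$ by $\max(g,c)$, where $2c=\inf(|\kappa|+g)$. This affects only states with $|\kappa|\ge c$ and changes the expression by $O(H+\tau^2)=o(r_K)$. Also $\bar m_K^2\to\bar m^2$ uniformly. Lemma S2(b) and $\int(w^2+g^2)^{-1}dw=\pi/g$ now give (10). ∎

*Proof of Proposition 2.* We construct coefficients that satisfy Assumption A and agree with the given ones on $[-R,R]^2$. Let $\chi$ be a smooth cutoff equal to one on $[-R,R]$ and zero outside $[-R-1,R+1]$. First replace $f(x,y)$ by $f(x,y\chi(y))$. With primes denoting $x$-derivatives, its coupling satisfies
$$\kappa''=h_0\kappa+h_1\kappa',\qquad (h_0,h_1)=\frac{\kappa''\,(\kappa,\kappa')}{\kappa^2+\kappa'^2}.$$
For each $y$, solve
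$$\tilde\kappa''=\chi(x)(h_0\tilde\kappa+h_1\tilde\kappa')-\{1-\chi(x)\}\tilde\kappa$$
with the same initial data at $x=0$. The solution agrees with $\kappa$ for $|x|\le R$. It has only simple zeros, by uniqueness for linear equations. It is a sinusoid on each half-line $|x|\ge R+1$, and does not depend on $y$ for $|y|\ge R+1$. Thus $\tilde f=f(0,y)+\int_0^x\tilde\kappa$ satisfies Assumption A.

Cut off $b$ and $\phi_K$ outside the square. Retain $g$ on $[-R/2,R/2]^2$ and interpolate it to one before the boundary of the larger square. If $U$ stays in $[-R/3,R/3]^2$ until time two, the original and modified scores agree for large $K$, as do the limiting quantities. The probability of this event tends to one as $R\to\infty$. ∎

## S5 Power and calibration

*Proof of Theorem 3.* The preceding limits also hold along subsequences. The test does not reject when the target score is strictly below all reference scores. This is an open condition, so its probability under the limit law bounds the limiting probability of non-rejection from below.

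(a) Take a subsequence that attains $\limsup P_K$ and along which $\tau/H$ converges. By Theorem 1, the target limit is finite and the independent reference limits are unbounded. All of them exceed the target with positive probability.

(b) By Theorem 2, the target score is $\theta_K^2+O_p(r_K)$ and each reference score is $1+O_p(r_K)$. This proves the first assertion.

For the second, pass to a subsequence along which $\tau/\sqrt H$ converges in $[0,\infty]$. The target and reference values of $(S_\ell-1)/r_K$ then have a common limit law. If $\tau/\sqrt H$ has a finite positive limit, this law has an independent Gaussian component. Otherwise, it is the law of $\frac\pi2\int g_*^2g^{-1}\,d\Lambda$ or $-\frac\pi2\int g\,d\Lambda$, and Lemma S3 shows that it is not a point mass. In each case, the limiting target is strictly smallest with positive probability. That probability does not depend on the sequence $\theta_K$.

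(c) First suppose $\tau/\sqrt H\to c\in(0,\infty)$, and put
$$D=\frac\pi2\int_0^1\left(\frac{g_*^2}{cg}-cg\right)(U_t)\,d\Lambda_t.$$
By Theorem 2, the values of $\sqrt K(S_\ell-1)$ converge jointly to $Z^{(0)}+\delta+D^{(0)}$ for the target and $Z^{(i)}+D^{(i)}$ for the references. The $D^{(i)}$ are copies of $D$, and all these variables are independent. Ties have probability zero.

Let $\mathcal I$ index the $k_\alpha$ largest values of $Z^{(i)}+D^{(i)}$, $0\le i\le M$. A Gaussian change of measure and exchangeability give
$$\lim P_K=\mathbb E\left[e^{\delta Z^{(0)}-\delta^2/2}\mathbf 1\{0\in\mathcal I\}\right]=\frac1{M+1}\,\mathbb E\sum_{i\in\mathcal I}e^{\delta Z^{(i)}-\delta^2/2}.$$
Among sets of size $k_\alpha$, the sum is uniquely maximised by the indices of the largest $Z^{(i)}$. That choice gives $\Pi(\delta)$, and it is the choice made when $D=0$.

If $cg=g_*$ fails on the visited part of $\Gamma$, then $D$ is not constant, by Lemma S3. Hence $D^{(0)}>D^{(1)}$ with positive probability. Given the $D^{(i)}$ on this event, require
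$$0<Z^{(1)}-Z^{(0)}<D^{(0)}-D^{(1)},$$
with $k_\alpha-1$ of the other normal variables sufficiently large and the rest sufficiently negative. This event has positive probability, and on it $\mathcal I$ is not the maximising set. Thus $\lim P_K<\Pi(\delta)$.

Finally, suppose $P_K\to\Pi(\delta)$ for every $\delta>0$. Along a subsequence on which $\tau/H$ converges, Theorem 1 gives a common nonconstant limit for target and reference scores. Along one with $H/\tau\to0$ and $\tau/\sqrt H\to0$ or $\infty$, we have $\theta_K-1=o(r_K)$, so the proof of (b) applies. In either case, the limiting power is bounded away from one uniformly in $\delta$. This contradicts $\Pi(\delta)\to1$ as $\delta\to\infty$.

Every limit point $c$ of $\tau/\sqrt H$ therefore lies in $(0,\infty)$ and satisfies $cg=g_*$ on the visited part of $\Gamma$. Since $\mathbb P(\Lambda_1>0)>0$, at most one $c$ has this property. ∎

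*Proof of Corollary 2.* By Theorem 2, the reference and target limits of $\sqrt K(S_{\ell_*}-1)$ are $Z$ and $Z+D$. Here $D$ is independent of $Z$ and
$$D=\frac\pi2\int_0^1\frac{\bar m^2-g_*^2}{g_*}(U_t)\,d\Lambda_t,\qquad \bar m^2-g_*^2=\frac{\phi(\phi+\sigma^2a_Lf_{xx})}{\sigma^2c_L}.$$
Both limit laws have continuous CDFs, so the score gap converges to the gap between them. By characteristic functions, they coincide exactly when $D=0$ almost surely. Lemma S3 completes the proof. ∎
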